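\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\LSI}{LSI}

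\begin{document}

\title{Exponential ergodicity and logarithmic Sobolev inequalities\\ for non-reversible spin-flip dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite-range spin-flip dynamics whose rates are bounded above and away from zero. The system lives either on a finite graph of polynomial growth or, with translation-invariant rates, on $\Z^d$. Reversibility is not assumed. Suppose that, in the basic coupling, the expected damage caused by one flipped spin is less than one at some time, uniformly in the configuration. We prove that the nonlinear semigroup then contracts exponentially fast, that a strong gradient bound holds, and that the transition probabilities and the stationary measure satisfy a logarithmic Sobolev inequality (LSI). The constants depend neither on time nor on the volume.

For attractive dynamics on $\Z^d$ this gives an exact criterion: the process is exponentially ergodic if and only if one of its stationary measures satisfies LSI. In equilibrium, it follows that for finite-range Ising ferromagnets the infinite-volume LSI is equivalent to \emph{weak} spatial mixing. In particular, the nearest-neighbour Ising model satisfies LSI in every non-zero field, at every temperature and in every dimension.

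\medskip
\noindent{\small\textbf{Key-words:} interacting particle systems, non-equilibrium stationary states, nonlinear semigroup, coupling, strong gradient bound, Gaussian concentration, weak mixing, Ising model.}
\end{abstract}

\tableofcontents

\section{Introduction}

\emph{Background.}
A stationary state out of equilibrium is usually known only through its dynamics, so its fluctuations have to be read from the way the dynamics relaxes. Chazottes, Collet and Redig \cite{ccr} proposed to do this by following the constant of a concentration inequality along the evolution. Their tool is the nonlinear semigroup $V_t(f)=\log S_t(\e^f)$, where $S_t$ is the Markov semigroup. For diffusions, they control it either by a strong gradient bound or by a coupling that contracts distances almost surely. In \cite{ccr-flip} they obtain a Gaussian concentration bound for the stationary measure of weakly interacting spin-flip dynamics.

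For spin systems, the available information is of a weaker kind. The Hamming distance is integer valued, and a discrepancy survives for any given time with positive probability. Couplings therefore contract only in the mean. We show that, for the basic coupling, this is enough to recover both estimates of \cite{ccr}. They then give a logarithmic Sobolev inequality (LSI), which is stronger than Gaussian concentration.

\medskip
\emph{From relaxation to the logarithmic Sobolev inequality.}
Consider first spins that flip independently at rate one. Let $\nabla_if$ be the change of $f$ when spin $i$ is flipped. A discrepancy survives until time $t$ with probability $\e^{-2t}$, and one computes
\[
|\nabla_iS_tf|\le \e^{-2t}S_t|\nabla_if|,\qquad |\nabla_iV_t(f)|\le\log\coth t .
\]
The second bound holds for every $f$. It says that the probability of each final configuration, however unlikely, is almost unchanged in relative terms when one initial spin is flipped.

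With interaction, it is far from clear that mean contraction implies anything of this kind. Conditioning on an unlikely final configuration changes the noise everywhere, and might keep a discrepancy alive. Our main result, Theorem \ref{main}, shows that both bounds persist, in a suitable form, for finite-range dynamics with strictly positive rates on graphs of polynomial growth. The only further assumption is that the expected damage from one flipped spin falls below one at some time. For attractive, translation-invariant dynamics on $\Z^d$ we obtain (Theorem \ref{equiv})
\[
\text{exponential ergodicity}\quad\Longleftrightarrow\quad\text{some stationary measure satisfies LSI}.
\]
The new implication is from left to right. The stationary measure is not assumed to be Gibbsian.

The mechanism is the following. Keeping $m$ discrepancies alive during a time $\tau$ costs an entropy of order $m\tau$. Since the rates are positive, removing them costs only order $m$. The entropy that a conditioning can spend in a region is bounded by the oscillation of $V_t(f)$ in a somewhat larger region. So each time window of length $\tau$ divides local oscillations by about $\tau$, and enlarges the region by a distance of order $\tau$. The a priori bound on the oscillation is a volume, of order $\tau^d$. After $d+1$ windows the oscillation is small.

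\medskip
\emph{Earlier work.}
For Gibbs measures, an LSI that is uniform in volumes and boundary conditions is equivalent to strong spatial mixing \cite{sz,ly,mo2}. Weak mixing is the less demanding condition. For attractive reversible dynamics, Martinelli and Olivieri \cite{mo1} proved it equivalent to exponential ergodicity in infinite volume. In dimension two it implies strong mixing on squares \cite{mos}. In higher dimensions, boundary phase transitions obstruct this implication, and they are expected for the low-temperature Ising model in a small field \cite{martinelli}. LSI for the Ising model at $\beta<\beta_c$ is known in all dimensions \cite{bd,dss}. We know of no earlier proof that covers all small fields when $d\ge3$ and $\beta\ge\beta_c$.

Contractive couplings have been used to prove entropy inequalities in \cite{bccpsv,liu}, where contraction is required under every pinning of the spins. They are also used in \cite{cms}, together with an almost sure non-expansion. We assume neither. For general Markov chains, mean contraction does not give a comparable rate of entropy decay \cite{munch}.

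Out of equilibrium, the stationary measure of very weakly coupled dynamics can be analysed by cluster expansion \cite{mn}. Gaussian concentration of bounded-difference type is obtained in \cite{ccr-flip} and, for finitary codings, in \cite{cgt}. LSI for non-equilibrium \emph{diffusions} is studied in \cite{mw,mrw,lu} by methods specific to continuous variables. Finite-time coupling criteria for ergodicity go back to \cite{holley,ms}.

\medskip
\emph{Outline of the paper.}
Section \ref{sec:setting} gives the setting. Section \ref{sec:results} states the results and gives examples. Section \ref{sec:core} contains the main argument, and Section \ref{sec:lsi} deduces LSI from it. Section \ref{sec:converse} treats the converse. An estimate on transition probabilities and the passage to infinite volume are left to the appendices.

\section{Setting and main questions}\label{sec:setting}

\subsection{Definitions}

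Let $G$ be a graph. For $B\subset G$, let $B^r$ be the set of sites at distance at most $r$ from $B$, and put $B(i,r)=\{i\}^r$. Configurations are elements of $\{-1,1\}^G$. We write $x^i$ for $x$ flipped at $i$, and $x\sd y=\{i:x_i\ne y_i\}$. A function is \emph{local} if it depends on finitely many spins. We set
\[
\theta_if(x)=f(x^i),\qquad \nabla_if=\theta_if-f,\qquad \Gamma(f)=\sum_i(\nabla_if)^2,
\]
\[
\lip(f)=\sup_i\|\nabla_if\|_\infty,\qquad \osc_B(f)=\sup\{f(x)-f(y):x\sd y\subset B\}.
\]

\begin{definition}
A probability measure $\mu$ satisfies $\LSI(D)$ if, for all local $f$,
\[
\Ent_\mu(f^2):=\mu(f^2\log f^2)-\mu(f^2)\log\mu(f^2)\le D\,\mu(\Gamma(f)).
\]
It satisfies LSI if this holds for some $D<\infty$.
\end{definition}

Dirac masses satisfy $\LSI(0)$.

\subsection{A class of spin-flip dynamics}

Let $S_t$ be the semigroup with generator $Lf=\sum_ic_i\nabla_if$; see \cite{liggett}. We write $\mu_t=\mu_0S_t$ and $V_t(f)=\log S_t(\e^f)$. The following hypotheses are in force throughout.
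\begin{itemize}
\item[(H1)] There are $A\ge1$ and an integer $d\ge1$ such that $|B(i,r)|\le Ar^d$ for all $i$ and all integers $r\ge1$.
\item[(H2)] The rate $c_i(x)$ depends only on the spins in $B(i,1)$, and $0<\varepsilon\le c_i(x)\le1$.
\item[(H3)] Either $G$ is finite, or $G=\Z^d$ and the rates are translation invariant. In the second case, $i$ and $j$ are adjacent when $0<\|i-j\|_\infty\le R$, for a fixed $R$.
\end{itemize}
After a rescaling of time, every translation-invariant finite-range dynamics on $\Z^d$ with strictly positive rates is of this form.

\begin{definition}
The dynamics on $\Z^d$ is \emph{exponentially ergodic} if there are a probability measure $\mu$ and $\lambda>0$ such that $\|S_tf-\mu(f)\|_\infty\le C_f\,\e^{-\lambda t}$ for each local $f$. It is \emph{attractive} if, whenever $x\le y$, we have $c_i(x)\le c_i(y)$ if $x_i=y_i=-1$, and $c_i(x)\ge c_i(y)$ if $x_i=y_i=1$.
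\end{definition}

\subsection{The basic coupling}

Attach to each site an independent Poisson process of \emph{rings}, of rate $2$. Each ring carries an independent mark $(a,u)$, uniform on $\{-1,1\}\times[0,1]$. At a ring at $i$, the spin is changed to $a$ if $x_i=-a$ and $u\le c_i(x)$. Let $\PP$ be the law of this noise $\omega$, and let $X^x_t$ be the resulting process started from $x$. Each pair $(X^x,X^y)$ is the basic coupling of \cite{liggett}. For attractive rates the construction preserves the order. Put
\[
\gamma(t)=\sup_{x,i}\E\,\big|X^x_t\sd X^{x^i}_t\big| .
\]

\begin{condition}\label{cond}
There are $T_*>0$ and $\gamma_*<1$ such that $\gamma(T_*)\le\gamma_*$.
\end{condition}

Flipping one spin at a time gives $\E|X^x_t\sd X^y_t|\le\gamma(t)|x\sd y|$, so $\gamma$ is submultiplicative. Each discrepancy creates new ones at rate at most $2A$, so $\gamma(t)\le\e^{2At}$. Hence Condition \ref{cond} implies that $\gamma(t)$ decays exponentially.

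We address three questions, the first two of which are modelled on those of \cite{ccr}.
\begin{itemize}
\item[(Q1)] Is LSI preserved for finite times?
\item[(Q2)] When does its constant stay bounded, so that the stationary measure inherits it?
\item[(Q3)] What does LSI for one stationary measure imply about the dynamics?
\end{itemize}

\section{Propagation of the logarithmic Sobolev inequality}\label{sec:results}

\subsection{General results}

The answer to (Q1) needs no further assumption.

\begin{proposition}\label{finite-time}
If $\mu_0$ satisfies $\LSI(D_0)$, then $\mu_t$ satisfies $\LSI\big(\e^{C(1+t)}(1+D_0)\big)$, where $C$ depends only on $A$ and $\varepsilon$.
\end{proposition}

Our main result concerns (Q2).

\begin{theorem}\label{main}
Assume Condition \ref{cond}. There are $C,\lambda>0$, depending only on $A,d,\varepsilon,T_*,\gamma_*$, such that the following hold.
\begin{itemize}
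\item[\textup{(a)}] For local $f$ and $t\ge1$,
\[
\lip(V_t(f))\le C\e^{-\lambda t}\min\{1,\lip(f)\}.
\]
\item[\textup{(b)}] For local $f$ and $t\ge0$,
\[
\sqrt{\Gamma(S_tf)}\le C\e^{-\lambda t}\,S_t\big(\sqrt{\Gamma(f)}\big).
\]
\item[\textup{(c)}] If $\mu_0$ satisfies $\LSI(D_0)$, then $\mu_t$ satisfies $\LSI(D_t)$ for all $t\ge0$, with
\[
D_t=C\big(1+D_0\,\e^{-\lambda t}\big).
\]
\item[\textup{(d)}] There is a unique stationary measure, and it satisfies $\LSI(C)$. If $G=\Z^d$, the dynamics is exponentially ergodic, and the stationary measures on all sufficiently large tori satisfy $\LSI(C)$ as well.
\end{itemize}
\end{theorem}

\begin{corollary}\label{gcb}
Assume Condition \ref{cond}. Let $\nu$ be the stationary measure, or $\delta_xS_t$ with $t\ge1$. Then, for all local $f$,
\[
\log\nu\big(\e^{f-\nu(f)}\big)\le C\,\|\Gamma(f)\|_\infty ,
\]
where $C$ depends only on $A,d,\varepsilon,T_*,\gamma_*$.
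\end{corollary}

The bound in \cite{ccr-flip} involves $\sum_i\|\nabla_if\|_\infty^2$, which can be much larger than $\|\Gamma(f)\|_\infty$.

\begin{remark}
On a finite graph with stationary measure $\mu$, apply (a) to functions $f$ for which $\e^f$ approximates the indicator of one configuration $y$. This gives
\[
\max_{x,y}\left|\log\frac{\PP(X_t^x=y)}{\mu(y)}\right|\le C\,|G|\,\e^{-\lambda t},\qquad t\ge1 .
\]
So the mixing time in relative supremum norm is $O(\log|G|)$.
\end{remark}

The answer to (Q3) is an adaptation of a classical argument for reversible dynamics \cite{hs,sz}.

\begin{proposition}\label{converse}
Let $G=\Z^d$. If some stationary measure satisfies LSI, then the dynamics is exponentially ergodic.
\end{proposition}

For attractive systems these results combine into a characterization.

\begin{theorem}\label{equiv}
Let $G=\Z^d$ and let the dynamics be attractive. The following are equivalent.
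\begin{itemize}
\item[\textup{(i)}] The dynamics is exponentially ergodic.
\item[\textup{(ii)}] Condition \ref{cond} holds.
\item[\textup{(iii)}] The bound in Theorem \ref{main}\textup{(a)} holds for some $C,\lambda>0$.
\item[\textup{(iv)}] The bound in Theorem \ref{main}\textup{(b)} holds for some $C,\lambda>0$.
\item[\textup{(v)}] The measures $\delta_xS_t$ satisfy LSI with a constant independent of $x$ and $t$.
\item[\textup{(vi)}] Some stationary measure satisfies LSI.
\end{itemize}
\end{theorem}

We do not know whether (i) implies (vi) without attractiveness.

\subsection{Examples}

\subsubsection{The whole Dobrushin regime}

On $\Z^d$, put $M=\sum_{i\ne0}\|\nabla_0c_i\|_\infty$ and $\varepsilon_0=\min_x(c_0(x)+c_0(x^0))$. In the basic coupling, the number of discrepancies has drift at most $M-\varepsilon_0$ times its value. Thus $\gamma(t)\le\e^{(M-\varepsilon_0)t}$. Theorem \ref{main} therefore applies under the classical condition $M<\varepsilon_0$ of \cite[Chapter I]{liggett}, whether or not the rates are attractive. This includes every finite-range voter model with an arbitrarily small positive rate of spontaneous flips.

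\subsubsection{A strongly interacting non-reversible system}

Consider the contact process on $\Z^d$ with an arbitrary infection rate, and with spontaneous infections at rate $\delta>0$. It is attractive. In its usual graphical representation, the state at $(0,t)$ can depend on the initial configuration only if there is an infection path from time $0$ to $(0,t)$, and no such path meets a spontaneous infection. Given the infection arrows and recovery marks, this has probability at most $\e^{-\delta t}$. The process is thus exponentially ergodic. Its stationary measure satisfies LSI for every $\delta>0$ and every infection rate, including the critical and supercritical ones.

\subsubsection{Ising ferromagnets}

Consider a translation-invariant, finite-range, ferromagnetic pair interaction on $\Z^d$, at inverse temperature $\beta<\infty$ and in a uniform field $h$. Let $\mu_n^\pm$ be the Gibbs measures on $[-n,n]^d$ with $\pm$ boundary conditions. \emph{Weak mixing} means that $\mu_n^+(x_0)-\mu_n^-(x_0)$ decays exponentially in $n$.

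\begin{corollary}\label{ising}
Weak mixing holds if and only if some infinite-volume Gibbs measure satisfies LSI. In that case LSI also holds uniformly on large tori. For the nearest-neighbour model with $d\ge2$, this happens if and only if $h\ne0$ or $\beta<\beta_c$.
\end{corollary}

\begin{proof}
The heat-bath dynamics is attractive, and Gibbs measures are stationary for it. By \cite[Theorem 3.1]{mo1}, it is exponentially ergodic if and only if weak mixing holds. The first two assertions follow from Theorems \ref{equiv} and \ref{main}(d).

Weak mixing holds whenever $h\ne0$ or $\beta<\beta_c$; see Ott \cite{ott}. For $h=0$ and $\beta>\beta_c$ there are several Gibbs measures, so weak mixing fails. Finally, let $h=0$ and $\beta=\beta_c$. LSI would imply uniqueness and, through the Poincar\'e inequality, $\mathrm{Var}(\sum_{i\in\Lambda}x_i)\le C|\Lambda|$ for all boxes $\Lambda$. Since correlations are non-negative, the susceptibility would be finite. This contradicts \cite{simon}.
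\end{proof}

\section{Nonlinear semigroup, coupling, and gradient bounds}\label{sec:core}

In this section $G$ is finite. The letters $C$ and $\lambda$ denote positive constants that may change from line to line. They depend only on $A,d,\varepsilon$ and, once Condition \ref{cond} is assumed, on $T_*,\gamma_*$. For a non-negative matrix $w$, let $\|w\|$ be the largest of its row sums and column sums. This quantity is submultiplicative and bounds the $\ell^2$ operator norm.

\subsection{Estimates for finite times}

The following lemma is proved in Appendix \ref{appA}.

\begin{lemma}\label{endpoints}
There is $K=K(A,\varepsilon)\ge1$ such that, for all $g\ge0$, $i\in G$ and $t>0$,
\[
\theta_iS_tg\le\e^KS_t\theta_ig,\qquad
\theta_iS_tg\le\frac{\e^K}{t\wedge1}\,S_tg,\qquad
S_t\theta_ig\le\frac{\e^K}{t\wedge1}\,S_tg .
\]
In particular, $\lip(V_t(f))\le K$ for all $f$ and all $t\ge1$.
\end{lemma}

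We look for non-negative matrices $w_t$ such that, for all $f$ and $i$,
\begin{equation}\label{grad}
|\nabla_iS_tf|\le\sum_jw_t(i,j)\,S_t|\nabla_jf| .
\end{equation}

\begin{lemma}\label{short}
For each $t\ge0$, \eqref{grad} holds with $\|w_t\|\le\exp\big(A\e^{2K}(t\vee1)\big)$.
\end{lemma}

\begin{proof}
We have $\nabla_iLf=L\nabla_if+\sum_j(\nabla_ic_j)\,\theta_i\nabla_jf$. Here $|\nabla_ic_j|\le J(i,j)$, where $J(i,j)$ is the indicator of $\dist(i,j)\le1$. Iterating Duhamel's formula, we bound $|\nabla_iS_tf|$ by
\[
\sum_{n\ge0}\ \sum_{i_1,\dots,i_n}\ \int_{t>s_1>\dots>s_n>0}
S_{t-s_1}\theta_{i_0}S_{s_1-s_2}\theta_{i_1}\cdots\theta_{i_{n-1}}S_{s_n}|\nabla_{i_n}f|\dd s,
\]
where $i_0=i$ and $J(i_k,i_{k+1})=1$. Move the operators $\theta$ to the right, starting with the innermost one, by the first inequality of Lemma \ref{endpoints}. Then remove them by the third. The integrand is at most $(\e^{2K}/(t\wedge1))^nS_t|\nabla_{i_n}f|$, and the simplex has volume $t^n/n!$. So we may take $w_t=\exp(\e^{2K}(t\vee1)J)$.
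\end{proof}

\subsection{The tilted noise}

Fix $\tau\ge1$ and consider the noise during $[0,\tau]$. Given a function $f$, a time $t\ge1$ and a configuration $x$, put $h=S_t(\e^f)$ and define
\begin{equation}\label{tilt}
\frac{\mathrm d\Q}{\mathrm d\PP}=\frac{h(X^x_\tau)}{S_\tau h(x)} .
\end{equation}
On the noise up to time $s\le\tau$, the density is $S_{\tau-s}h(X_s^x)/S_\tau h(x)$. Taking $f=0$ gives $\Q=\PP$. We also write $\Q$ for the expectation under $\Q$.

A \emph{chain} is a sequence of rings at increasing times in $[0,\tau]$, with consecutive sites at distance at most one. Let $\cR_B$ consist of $B$ and the final sites of all chains that start in $B^1$. We write $\cR_i$ for $\cR_{\{i\}}$, so that $\cR_B=\bigcup_{i\in B}\cR_i$. A discrepancy can appear only at a ring next to an existing discrepancy. Therefore
\[
x\sd y\subset B\quad\Longrightarrow\quad X_s^x\sd X_s^y\subset\cR_B\quad\text{for all }s\le\tau .
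\]
Put
\[
v=2A\e^K,\qquad \rho=\lceil(\e v+1)\tau\rceil .
\]

\begin{lemma}\label{speed}
For every measure $\Q$ of the form \eqref{tilt}, all $B,U\subset G$ and all integers $r\ge1$,
\[
\Q|\cR_B|\le|B|\e^{v\tau},\qquad
\Q|\cR_B\setminus B^r|\le|B|\e^{\e v\tau-r},\qquad
\Q(k\in\cR_i)\le\e^{\e v\tau-\dist(i,k)} .
\]
The $\Q$-probability that $U$ contains a chain of $r$ rings is at most $|U|\e^{\e v\tau-r}$. Moreover, $|\cR_i|$ is stochastically dominated by a geometric variable of mean $\e^{v\tau}$.
\end{lemma}

\begin{proof}
The measure $\Q$ is a Doob transform. The rate of a ring that leads from $z$ to $z'$ at time $s$ is multiplied by $S_{\tau-s}h(z')/S_{\tau-s}h(z)$. By Lemma \ref{endpoints} this factor is at most $\e^K$. The rings can thus be obtained by thinning independent Poisson processes of rate $2\e^K$.

The expected number of chains of $n$ rings starting in $B^1$ is then at most $|B|(v\tau)^n/n!$. The first four bounds follow, since $\sum_{n\ge r}(v\tau)^n/n!\le\e^{\e v\tau-r}$. Finally, as time runs, $\cR_i$ gains a site at rate at most $v|\cR_i|$. Its size is therefore dominated by a Yule process of rate $v$.
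\end{proof}

For $B\subset G$, let $U=B^{2\rho}$, and let $\omega_U$ be the noise at the sites of $U$. Let $\cA$ be the event that $U$ contains no chain of $\rho$ rings. Let $H_U$ be the relative entropy of the law of $\omega_U$ under $\Q$ with respect to its law under $\PP$.

\begin{lemma}\label{local}
\leavevmode
\begin{enumerate}
\item We have $\Q(\cA^c)\le|U|\e^{-\tau}$. If $x\sd y\subset B$, then on $\cA$ the sets $X^x_s\sd X^y_s$, $s\le\tau$, lie in $B^\rho$ and are determined by $\omega_U$.
\item We have
\begin{equation}\label{HU}
H_U\le\osc_{B^{3\rho}}(V_t(f))+K|U|\e^{-\tau}
\qquad\text{and}\qquad
H_U\le\lip(V_t(f))\,|U|\e^{v\tau}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $\Q(\cA^c)$ is in Lemma \ref{speed}. A discrepancy outside $B^\rho$ requires a chain starting in $B^1$, whose first $\rho$ rings lie in $U$. Next, compare an evolution with the one obtained by deleting the rings outside $U$. If the two differ at a site of $B^\rho$, tracing the difference back to $U^c$ produces a chain of at least $\rho$ rings in $U$. This proves part 1.

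Since $\omega_U$ and $\omega_{U^c}$ are independent under $\PP$, relative entropy is superadditive. That is, the relative entropy of the whole noise is at least $H_U+H_{U^c}$. Hence
\[
H_U\le\Q\left[\log\frac{h(X^x_\tau)}{\E[h(X^x_\tau)\mid\omega_{U^c}]}\right].
\]
Let $X'$ be the evolution from $x$ that uses $\omega_{U^c}$ and an independent, $\PP$-distributed noise in $U$. Write $\E'$ for the expectation over this new noise. By Jensen's inequality,
\[
H_U\le\Q\,\E'\big[V_t(f)(X^x_\tau)-V_t(f)(X'_\tau)\big].
\]
Outside $U$ both evolutions use the same rings, so $X^x_\tau\sd X'_\tau\subset\cR_U(\omega)$. The last integrand is therefore at most $\osc_{U^\rho}(V_t(f))+K|\cR_U\setminus U^\rho|$. It is also at most $\lip(V_t(f))|\cR_U|$. Lemma \ref{speed} gives \eqref{HU}.
\end{proof}

\subsection{The cost of keeping discrepancies alive}

For the rest of this section we assume Condition \ref{cond}.

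\begin{lemma}\label{expmoment}
There is a constant $\kappa>0$ such that, for all $x,y$ and $\tau\ge1$,
\[
\log\E\exp\left(\kappa\int_{\tau/2}^{\tau}|X^x_s\sd X^y_s|\dd s\right)\le C\e^{-\lambda\tau}|x\sd y| .
\]
\end{lemma}

\begin{proof}
Fix a constant $T\ge1$ with $\gamma(T)\le1/2$, and put $b=T\e^{2AT}$. Let $\widetilde L$ be the generator of the coupled pair. Define
\[
N(x,y)=|x\sd y|,\qquad \Phi(x,y)=\int_0^T\E|X^x_s\sd X^y_s|\dd s .
\]
Then $0\le\Phi\le bN$ and
\[
\widetilde L\Phi(x,y)=\E|X^x_T\sd X^y_T|-N(x,y)\le-N(x,y)/2 .
\]

We now bound the jumps of $\Phi$. Put $\cD=x\sd y$. A transition in which only one copy flips must occur in $\cD^1$. Such transitions have total rate at most $2AN$. By the triangle inequality, each changes $\Phi$ by at most $b$.

If both copies flip at $j$, then $\Phi$ changes by $\Delta_j=\Phi(x^j,y^j)-\Phi(x,y)$, and $|\Delta_j|\le2b$. Use chains in $[0,T]$. The discrepancy sets issued from $(x,y)$ and from $(x^j,y^j)$ both lie in $\cR_{\cD}$, and they coincide outside $\cR_j$. By Lemma \ref{speed}, the Cauchy--Schwarz inequality and (H1),
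\[
\sum_j|\Delta_j|\le T\sum_j\E|\cR_{\cD}\cap\cR_j|
\le T\e^{\e vT}\sum_{k\in\cD}\sum_{l,j}\e^{-\dist(k,l)/2-\dist(j,l)/2}\le CN .
\]

Thus the jumps of $\Phi$ are bounded, and the sum of their squares, weighted by the rates, is at most $CN$. Consequently there is a constant $a_0>0$ such that
\[
\e^{-a\Phi}\widetilde L\e^{a\Phi}\le-\frac a2N+Ca^2N\le-\frac a4N,\qquad 0\le a\le a_0 .
\]
Take $a(s)=a_0\min\{1,\e^{(s-\tau/2)/(8b)}\}$, so that $a'(s)\Phi\le a(s)N/8$. Writing $\Phi_s$ and $N_s$ for the values along the coupled process, we see that
\[
\exp\left(a(s)\Phi_s+\frac18\int_0^sa(r)N_r\dd r\right)
\]
is a supermartingale. Its initial value is at most $\exp(a_0b\,\e^{-\tau/(16b)}|x\sd y|)$. The lemma follows with $\kappa=a_0/8$.
\end{proof}

\subsection{Contraction of the nonlinear semigroup}

The next estimate is the heart of the proof.

\begin{proposition}\label{window}
For all $f$, all $B\subset G$ and all $t,\tau\ge1$,
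\[
\osc_B(V_{t+\tau}(f))\le\frac C\tau\,\osc_{B^{3\rho}}(V_t(f))+C\,|B^{3\rho}|^2\,\e^{-\lambda\tau}.
\]
\end{proposition}

\begin{proof}
Let $x\sd y\subset B$. Define $h$ and $\Q$ by \eqref{tilt}, and put $N_s=|X^x_s\sd X^y_s|$. For each $s\le\tau$, Lemma \ref{endpoints} and Jensen's inequality give
\[
\frac{S_\tau h(y)}{S_\tau h(x)}
=\Q\left[\frac{S_{\tau-s}h(X^y_s)}{S_{\tau-s}h(X^x_s)}\right]
\ge\exp\big(-K\,\Q(N_s)\big).
\]
Take logarithms and average over $s\in[\tau/2,\tau]$. With $F=\int_{\tau/2}^\tau N_s\dd s$, we get
\begin{equation}\label{average}
V_{t+\tau}(f)(x)-V_{t+\tau}(f)(y)\le\frac{2K}{\tau}\,\Q(F).
\end{equation}

By Lemma \ref{local}, $F\mathbf 1_{\cA}$ is a function of $\omega_U$. The entropy inequality, \eqref{HU} and Lemma \ref{expmoment} yield
\[
\kappa\,\Q(F\mathbf 1_{\cA})\le H_U+\log\E\,\e^{\kappa F}
\le\osc_{B^{3\rho}}(V_t(f))+K|U|\e^{-\tau}+C|B|\e^{-\lambda\tau}.
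\]
On $\cA^c$ we use $N_s\le|B^\rho|+|\cR_B\setminus B^\rho|$. This gives
\[
\Q(F\mathbf 1_{\cA^c})\le\tau\big(|B^\rho|\,|U|+|B|\big)\e^{-\tau}.
\]
Inserting both bounds in \eqref{average} proves the proposition.
\end{proof}

\begin{corollary}\label{ell}
Let $\ell(t)=\sup_f\lip(V_t(f))$. Then $\ell(t)\le C/t$ for $t\ge d+2$.
\end{corollary}

\begin{proof}
Put $\tau=(t-1)/(d+1)$. Fix $f$ and $i$, and let
\[
O_k=\osc_{B(i,3k\rho)}(V_{t-k\tau}(f)),\qquad 0\le k\le d+1 .
\]
Lemma \ref{endpoints} and (H1) give $O_{d+1}\le C\tau^d$. Proposition \ref{window} gives
\[
O_k\le C\tau^{-1}O_{k+1}+C\tau^{2d}\e^{-\lambda\tau}.
\]
Hence $\|\nabla_iV_t(f)\|_\infty=O_0\le C/\tau$.
\end{proof}

\subsection{The strong gradient bound}

By Corollary \ref{ell}, a tilt imposed in the distant future changes the noise very little locally. So the coupling still contracts under the tilt.

\begin{lemma}\label{matrix}
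There are constants $T,t_0\ge1$ and a non-negative matrix $M$ with $\|M\|\le1/2$ such that the following holds. For all $t\ge t_0$, $g\ge0$, $x$, $i$ and $k$, with $\cD=X^x_T\sd X^{x^i}_T$,
\[
\E\Big[\mathbf 1_{\{k\in\cD\}}\,\e^{\ell(t)|\cD|}\,S_tg(X^x_T)\Big]\le M(i,k)\,S_{t+T}g(x).
\]
\end{lemma}

\begin{proof}
By continuity we may assume $g=\e^f$. Take $\tau=T$ and $B=\{i\}$. We must bound $\Q[\mathbf 1_{\{k\in\cD\}}\e^{\ell(t)|\cD|}]$.

The event $\{\cD\ne\emptyset\}\cap\cA$ depends only on $\omega_U$. By Pinsker's inequality and Lemma \ref{local},
\[
\Q(\cD\ne\emptyset)\le\gamma(T)+|U|\e^{-T}+\big(\ell(t)\,|U|\,\e^{vT}\big)^{1/2},
\]
where $|U|\le CT^d$. Given $T$, Corollary \ref{ell} and Lemma \ref{speed} allow us to choose $t_0$ such that, for $t\ge t_0$, the last term is at most $\e^{-T}$ and $\Q(\e^{2\ell(t)|\cR_i|})\le4$. Then $\Q(\cD\ne\emptyset)\le C\e^{-\lambda T}$, with $C$ and $\lambda$ independent of $T$.

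Since $\cD\subset\cR_i$, the Cauchy--Schwarz inequality shows that we may take
\[
M(i,k)=2\min\big\{C\e^{-\lambda T},\ \e^{\e vT-\dist(i,k)}\big\}^{1/2}.
\]
This matrix is symmetric. Splitting a row sum at distance $\rho$ and using (H1), we get $\|M\|\le CT^d(\e^{-\lambda T/2}+\e^{-T/2})$. We fix $T$ so that this is at most $1/2$, and then we fix $t_0$.
\end{proof}

\begin{proposition}\label{long}
For every $t\ge0$, \eqref{grad} holds with $\|w_t\|\le C\e^{-\lambda t}$.
\end{proposition}

\begin{proof}
Suppose that \eqref{grad} holds at some time $t\ge t_0$. Join $X^x_T$ to $X^{x^i}_T$ by flipping the sites of $\cD$ one at a time. Let $Z_k$ be the configuration just before site $k$ is flipped. By the definition of $\ell(t)$, we have $S_tg(Z_k)\le\e^{\ell(t)|\cD|}S_tg(X^x_T)$ for every $g\ge0$. Therefore
\begin{align*}
|\nabla_iS_{t+T}f(x)|
&\le\E\sum_{k\in\cD}|\nabla_kS_tf|(Z_k)\\
&\le\sum_{k,j}w_t(k,j)\,\E\Big[\mathbf 1_{\{k\in\cD\}}\e^{\ell(t)|\cD|}\,S_t|\nabla_jf|(X^x_T)\Big]\\
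&\le\sum_j(Mw_t)(i,j)\,S_{t+T}|\nabla_jf|(x).
\end{align*}
In the last step we applied Lemma \ref{matrix} to each function $g=|\nabla_jf|$. So we may take $w_{t+T}=Mw_t$. Lemma \ref{short} covers the times up to $t_0+T$, and induction finishes the proof.
\end{proof}

\section{From gradient bounds to logarithmic Sobolev inequalities}\label{sec:lsi}

We use the semigroup interpolation of Bakry and \'Emery \cite{bgl}. Lemma \ref{endpoints} makes up for the missing chain rule.

\begin{lemma}\label{interpolation}
Let $G$ be finite, and assume \eqref{grad} for all times. Put $W_s=(4\|w_s\|+2)\|w_s\|$. If $\mu_0$ satisfies $\LSI(D_0)$, then $\mu_t$ satisfies $\LSI(D_t)$ with
\[
D_t=D_0W_t+C\int_0^t\big(1+\log^+(1/s)\big)W_s\dd s ,
\]
where $C$ depends only on $K$.
\end{lemma}

\begin{proof}
It suffices to consider $f>0$. Put $u_s=S_s(f^2)$. We first show that
\begin{equation}\label{hellinger}
\Gamma(\sqrt{u_s})\le W_s\,S_s(\Gamma(f)).
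\end{equation}
Fix $i$. Put $E_i=\sum_jw_s(i,j)S_s((\nabla_jf)^2)$ and $\delta=|\nabla_i\sqrt{u_s}|$. We have $|\nabla_j(f^2)|\le2f|\nabla_jf|+(\nabla_jf)^2$. So \eqref{grad} and the Cauchy--Schwarz inequality give
\[
\delta\big(\sqrt{u_s}+\theta_i\sqrt{u_s}\big)=|\nabla_iu_s|\le2\sqrt{u_s\|w_s\|E_i}+E_i .
\]
Multiply by $\delta/(\sqrt{u_s}+\theta_i\sqrt{u_s})$, which is at most $\min\{1,\delta/\sqrt{u_s}\}$. We get $\delta^2\le2\delta\sqrt{\|w_s\|E_i}+E_i$, and hence $\delta^2\le(4\|w_s\|+2)E_i$. Summing over $i$ proves \eqref{hellinger}.

Let $\psi(z)=z\log z-z+1$. Differentiating $s\mapsto S_{t-s}(u_s\log u_s)$ gives
\[
\Ent_{\delta_xS_t}(f^2)=\int_0^tS_{t-s}\Big(\sum_ic_i\,u_s\,\psi(\theta_iu_s/u_s)\Big)(x)\dd s .
\]
The ratio of $\psi(z)$ to $(1+\log^+z)(\sqrt z-1)^2$ is bounded, since it has finite limits at $0$, $1$ and $\infty$. By Lemma \ref{endpoints}, $\theta_iu_s/u_s\le\e^K/(s\wedge1)$. Together with \eqref{hellinger}, this yields
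\[
\Ent_{\delta_xS_t}(f^2)\le C\int_0^t\big(1+\log^+(1/s)\big)W_s\dd s\ \,S_t(\Gamma(f))(x).
\]
Finally,
\[
\Ent_{\mu_t}(f^2)=\Ent_{\mu_0}(u_t)+\int\Ent_{\delta_xS_t}(f^2)\dd\mu_0(x),
\]
and \eqref{hellinger} bounds the first term by $D_0W_t\,\mu_t(\Gamma(f))$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{finite-time} and Theorem \ref{main}]
We treat finite graphs here. The case of $\Z^d$ is deduced in Appendix \ref{appB}.

Proposition \ref{finite-time} follows from Lemmas \ref{short} and \ref{interpolation}. Part (c) of the theorem follows from Proposition \ref{long} and Lemma \ref{interpolation}. The chain is irreducible, so letting $t\to\infty$ gives (d). Part (b) follows from Proposition \ref{long} by taking $\ell^2$ norms and using Minkowski's inequality.

For (a), suppose first that $\lip(f)\le K$. Then $|\nabla_j\e^f|\le\e^K\lip(f)\,\e^f$, and therefore
\[
\nabla_iV_t(f)\le\frac{\nabla_iS_t(\e^f)}{S_t(\e^f)}\le\e^K\|w_t\|\lip(f).
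\]
Exchanging $x$ and $x^i$ bounds the absolute value. For general $f$, apply this bound to $V_1(f)$ at time $t-1$, using $\lip(V_1(f))\le K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{gcb}]
By Lemma \ref{endpoints}, $\nu(\theta_ig)\le\e^K\nu(g)$ for local $g\ge0$. Since
\[
(\nabla_i\e^{f/2})^2\le\tfrac14(\nabla_if)^2(\e^f+\theta_i\e^f),
\]
LSI gives $\Ent_\nu(\e^{f})\le C\|\Gamma(f)\|_\infty\,\nu(\e^{f})$. Applying this to $\alpha f$ shows that the derivative of $\alpha^{-1}\log\nu(\e^{\alpha f})$ is at most $C\|\Gamma(f)\|_\infty$. Integrating over $\alpha\in(0,1]$, as in Herbst's argument, gives the result.
\end{proof}

\section{From the stationary measure back to the dynamics}\label{sec:converse}

Here $G=\Z^d$. Under $\PP$, the count of chains in Lemma \ref{speed} is valid on $\Z^d$ too. If $f$ depends only on the spins in a finite set $\Lambda_0$, then for $t\ge1$,
\begin{equation}\label{cone}
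\|\nabla_iS_tf\|_\infty\le2\|f\|_\infty\sum_{k\in\Lambda_0}\e^{\e vt-\dist(i,k)}.
\end{equation}
Let $\Lambda_t$ be the set of sites within distance $\lceil(\e v+1)t\rceil$ of $\Lambda_0$. Then
\begin{equation}\label{tail}
|\Lambda_t|\le C_ft^d,\qquad \eta_t:=\sum_{i\notin\Lambda_t}\|\nabla_iS_tf\|_\infty\le C_ft^d\e^{-t}.
\end{equation}

\begin{lemma}\label{ergodic}
Each of the bounds \textup{(a)} and \textup{(b)} in Theorem \ref{main} implies exponential ergodicity.
\end{lemma}

\begin{proof}
Either bound gives $\lip(S_tf)\le C_f\e^{-\lambda t}$ for local $f$. In the case of (a), apply it to $\log(f+\|f\|_\infty+1)$. By \eqref{tail}, the total oscillation of $S_tf$ is at most $C_ft^d(\e^{-\lambda t}+\e^{-t})$. A stationary measure $\mu$ exists by compactness, and $\mu(f)$ lies between the infimum and the supremum of $S_tf$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{converse}]
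Let $\mu$ be stationary and satisfy $\LSI(D)$, with $D>0$. Consider the continuous functions $u$ with $\sum_i\|\nabla_iu\|_\infty<\infty$. This class is preserved by $S_t$ and lies in the domain of the generator \cite[Theorem I.3.9]{liggett}. It is stable under composition with smooth functions. LSI extends to it by freezing distant spins and using dominated convergence.

We first prove hypercontractivity, as in \cite{dsc}. For $q\ge2$ and $a,b>0$, the convexity of $z\mapsto z^{q/2}$ gives
\[
b^q-a^q-qa^{q-1}(b-a)\ge(b^{q/2}-a^{q/2})^2 .
\]
Let $u>0$ belong to the above class. Since $\mu(L(u^q))=0$, we get
\[
q\,\mu(u^{q-1}Lu)\le-\varepsilon\,\mu(\Gamma(u^{q/2})).
\]
Take $u=S_tg$ with $g>0$ local, and $q=q(t)=2\e^{\varepsilon t/D}$. Then
\[
\mu(u^q)\,\frac{\mathrm d}{\mathrm dt}\log\|u\|_{L^q(\mu)}=\frac{q'}{q^2}\Ent_\mu(u^q)+\mu(u^{q-1}Lu)\le0 .
\]
Thus $\|S_tg\|_{L^{q(t)}(\mu)}\le\|g\|_{L^2(\mu)}$.

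Now let $f$ be local, with $\mu(f)=0$ and $|f|\le1$. For $\alpha>0$, the inequalities of Jensen and Hoeffding give
\[
\mu\big(\e^{q\alpha S_tf}\big)\le\mu\big((S_t\e^{\alpha f})^q\big)\le\mu\big(\e^{2\alpha f}\big)^{q/2}\le\e^{q\alpha^2}.
\]
By stationarity and Lemma \ref{endpoints}, $\mu(\theta_ig)\le\e^K\mu(g)$ for local $g\ge0$. Hence every cylinder based on $\Lambda_t$ has measure at least $(2\e^K)^{-|\Lambda_t|}$. On the cylinder containing $x$, we have $S_tf\ge S_tf(x)-\eta_t$. It follows that
\[
S_tf(x)\le\eta_t+\alpha+\frac{(K+\log2)|\Lambda_t|}{q\alpha}.
\]
Choose $\alpha=q^{-1/2}$ and use \eqref{tail}. The same argument applies to $-f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{equiv}]
Assume (i), and let $X^\pm$ be the evolutions from the two constant configurations. By monotonicity and translation invariance,
\[
\PP\big(k\in X^x_t\sd X^{x^i}_t\big)\le\tfrac12\,\E\big[X^+_t(0)-X^-_t(0)\big]\le C\e^{-\lambda t}.
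\]
This probability is also at most $\e^{\e vt-\dist(i,k)}$. Summing over $k$ shows that $\gamma(t)\to0$, which gives (ii).

By Theorem \ref{main}, (ii) implies (iii), (iv) and (v). By Lemma \ref{ergodic}, each of (iii) and (iv) implies (i). By attractiveness, the law of $X^+_t$ converges to a stationary measure. LSI passes to weak limits, so (v) implies (vi). Finally, (vi) implies (i) by Proposition \ref{converse}.
\end{proof}

\appendix

\section{Proof of Lemma \ref{endpoints}}\label{appA}

Let $G$ be finite and $0<t\le1$. Let $p_t(x,y)$ be the transition probabilities of the dynamics, and $q_t(x,y)$ those of independent flips at rate one. Let $R_{x,y}$ be the bridge measure of the independent dynamics, which is a product over sites. By Girsanov's formula,
\[
p_t(x,y)=q_t(x,y)Z(x,y),\qquad Z(x,y)=R_{x,y}(\e^{I}),\qquad I=\sum_jI_j,
\]
where
\[
I_j(X)=\sum_{s:\ j\text{ flips at }s}\log c_j(X_{s-})+\int_0^t(1-c_j(X_s))\dd s .
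\]
Let $n_j$ be the number of flips at $j$, and put $\sigma=\log(1/\varepsilon)$. Then $-\sigma n_j\le I_j\le1$. If two paths $X,X'$ differ only in the trajectory of site $i$, it follows that
\begin{equation}\label{surgery}
I(X)-I(X')\le A+\sigma\sum_{j\in B(i,1)}n_j(X').
\end{equation}
For a one-site bridge, the expectation of $\e^{\alpha n_i}$ equals $\cosh(t\e^\alpha)/\cosh t$ or $\sinh(t\e^\alpha)/\sinh t$. For each $\alpha>0$ it is bounded by a constant $C_\alpha$, uniformly in $t\in(0,1]$. In particular, the mean of $n_i$ under such a bridge is at most a universal constant $b_0$.

Let $Q=\e^IR_{x,y}/Z(x,y)$ and $m=\max_jQ(n_j)$, which is finite. Condition on the trajectories of all sites other than $i$. By Jensen's inequality and \eqref{surgery}, the conditional density of the trajectory of $i$, with respect to its one-site bridge, is at most
\[
\exp\Big(A+\sigma b_0+\sigma\sum_{j\in B(i,1)\setminus\{i\}}n_j\Big).
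\]
Apply the entropy inequality conditionally and then average. This gives
\[
\alpha\,Q(n_i)\le A+\sigma b_0+\sigma Am+\log C_\alpha .
\]
Taking $\alpha=2\sigma A+1$ and maximizing over $i$, we bound $m$ by a constant depending only on $A$ and $\varepsilon$.

Now let $(x',y')$ agree with $(x,y)$ outside $i$. Sample $X$ from $Q$. Form $X'$ by replacing the trajectory of $i$ with an independent one-site bridge from $x'_i$ to $y'_i$. The expectation of $\e^{I(X')-I(X)}$ equals $Z(x',y')/Z(x,y)$. By Jensen's inequality and \eqref{surgery},
\[
\frac{Z(x',y')}{Z(x,y)}\ge\exp\big(-A-\sigma b_0-\sigma Am\big).
\]
By symmetry, this ratio is also bounded above.

We have $q_t(x^i,y^i)=q_t(x,y)$. Flipping only one of $x_i,y_i$ changes $q_t$ by a factor at most $\coth t\le2/t$. This proves the three inequalities for $t\le1$. For $t\ge1$, the second follows by writing $S_t=S_1S_{t-1}$, and the third by writing $S_t=S_{t-1}S_1$. The first then follows from these two, because $g=\theta_i\theta_ig$, after increasing $K$. \qed

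\section{From tori to $\Z^d$}\label{appB}

Translation-invariant rates define a dynamics on every large torus $G_n$, which we identify with a box centred at the origin. Hypotheses (H1) and (H2) hold there with the same constants. Use the same noise on $G_n$ and on $\Z^d$.

If $B(0,2r)$ contains no chain of $r$ rings before time $t$, then the spins in $B(0,r)$ up to time $t$ are determined by the noise in $B(0,2r)$ and the initial spins in $B(0,2r+1)$. This is the argument of Lemma \ref{local}. For large $n$, these spins are then the same in both systems. Hence $S^{(n)}_tf\to S_tf$ uniformly for each local $f$.

On the same event, the damage caused by flipping the origin stays in $B(0,r)$, and is the same in both systems. Lemma \ref{speed} bounds the contribution of the complementary event. For each $r$, and for $n$ large, we obtain
\[
\gamma_n(T_*)\le\gamma(T_*)+\big(|B(0,2r)|^2+1\big)\e^{\e v(T_*\vee1)-r}.
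\]
So if Condition \ref{cond} holds on $\Z^d$, it holds on all large tori with $(1+\gamma_*)/2$ in place of $\gamma_*$.

Lemma \ref{endpoints}, for local $g$, and Theorem \ref{main}(a) now pass to the limit. So does (b), by Fatou's lemma. If $\mu_0$ satisfies $\LSI(D_0)$, so does its marginal on $G_n$. The evolutions of these marginals converge to $\mu_t$ on local functions. This gives Proposition \ref{finite-time} and Theorem \ref{main}(c) on $\Z^d$.

By Lemma \ref{ergodic}, the dynamics is exponentially ergodic. Its unique stationary measure is the limit of $\delta_xS_t$, so it satisfies LSI by (c). The assertion about tori is the finite case of (d). This completes the proof of Theorem \ref{main}. \qed

\begin{thebibliography}{99}\small

\bibitem{bgl} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{bd} R. Bauerschmidt, B. Dagallier. Log-Sobolev inequality for near critical Ising models. \emph{Comm. Pure Appl. Math.} 77 (2024).

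\bibitem{bccpsv} A. Blanca, P. Caputo, Z. Chen, D. Parisi, D. \v{S}tefankovi\v{c}, E. Vigoda. On mixing of Markov chains: coupling, spectral independence, and entropy factorization. \emph{Electron. J. Probab.} 27 (2022).

\bibitem{cms} P. Caputo, F. M\"unch, J. Salez. Entropy and curvature: beyond the Peres--Tetali conjecture. arXiv preprint, 2024.

\bibitem{ccr} J.-R. Chazottes, P. Collet, F. Redig. Evolution of Gaussian concentration bounds under diffusions. arXiv preprint, 2019.

\bibitem{ccr-flip} J.-R. Chazottes, P. Collet, F. Redig. Evolution of concentration under lattice spin-flip dynamics. \emph{J. Stat. Phys.} 184 (2021).

\bibitem{cgt} J.-R. Chazottes, S. Gallo, D. Takahashi. Finitary coding and Gaussian concentration for random fields. arXiv:2602.14618.

\bibitem{dsc} P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.} 6 (1996).

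\bibitem{dss} J. Ding, J. Song, R. Sun. A new correlation inequality for Ising models with external fields. \emph{Probab. Theory Related Fields} 186 (2023).

\bibitem{holley} R. Holley. Possible rates of convergence in finite range, attractive spin systems. \emph{Contemp. Math.} 41 (1985).

\bibitem{hs} R. Holley, D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.} 46 (1987).

\bibitem{liggett} T. M. Liggett. \emph{Interacting Particle Systems}. Springer, 1985.

\bibitem{liu} K. Liu. From coupling to spectral independence and blackbox comparison with the down-up walk. \emph{APPROX/RANDOM}, 2021.

\bibitem{lu} J. Lu. Log-Sobolev inequalities for boundary-driven anharmonic chains. arXiv:2607.13953.

\bibitem{ly} S. L. Lu, H.-T. Yau. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. \emph{Comm. Math. Phys.} 156 (1993).

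\bibitem{mn} C. Maes, K. Neto\v{c}n\'y. Spacetime expansions for weakly coupled interacting particle systems. \emph{J. Phys. A} 35 (2002).

\bibitem{ms} C. Maes, S. Shlosman. When is an interacting particle system ergodic? \emph{Comm. Math. Phys.} 151 (1993).

\bibitem{martinelli} F. Martinelli. Lectures on Glauber dynamics for discrete spin models. \emph{Lecture Notes in Math.} 1717, Springer, 1999.

\bibitem{mo1} F. Martinelli, E. Olivieri. Approach to equilibrium of Glauber dynamics in the one phase region. I. The attractive case. \emph{Comm. Math. Phys.} 161 (1994).

\bibitem{mo2} F. Martinelli, E. Olivieri. Approach to equilibrium of Glauber dynamics in the one phase region. II. The general case. \emph{Comm. Math. Phys.} 161 (1994).

\bibitem{mos} F. Martinelli, E. Olivieri, R. Schonmann. For 2-D lattice spin systems weak mixing implies strong mixing. \emph{Comm. Math. Phys.} 165 (1994).

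\bibitem{mrw} P. Monmarch\'e, Z. Ren, S. Wang. Time-uniform log-Sobolev inequalities and applications to propagation of chaos. arXiv:2401.07966.

\bibitem{mw} P. Monmarch\'e, S. Wang. Logarithmic Sobolev inequalities for non-equilibrium steady states. arXiv:2309.07858.

\bibitem{munch} F. M\"unch. Ollivier curvature, isoperimetry, concentration, and log-Sobolev inequality. arXiv preprint, 2023.

\bibitem{ott} S. Ott. Weak mixing and analyticity of the pressure in the Ising model. \emph{Comm. Math. Phys.} 377 (2020).

\bibitem{simon} B. Simon. Correlation inequalities and the decay of correlations in ferromagnets. \emph{Comm. Math. Phys.} 77 (1980).

\bibitem{sz} D. Stroock, B. Zegarli\'nski. The logarithmic Sobolev inequality for discrete spin systems on a lattice. \emph{Comm. Math. Phys.} 149 (1992).

\end{thebibliography}

\end{document}
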